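# Learning without Failures: Group Size Sets the Limit of Efficient Post-Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive post-training differs from success conditioning in two ways: it sees failed rollouts, and it sees more than one rollout per prompt. We determine which difference matters when parameters are shared, data are finite and computation is polynomial. We assume that a linear score orders the responses by success probability, with a margin. The map from score to success probability may change arbitrarily between prompts. With two successes per prompt and no failures, an efficient algorithm attains the value of exact success conditioning on any response space. With $m$ successes it comes within $O(1/m^2)$ of every policy covered by the base model. Under the subexponential hardness of Learning with Errors, both guarantees are optimal among all polynomial-time learners with the same group size, including on-policy learners that see failures. For two complementary responses, the best efficiently attainable gap is $(0.439\ldots+o(1))/m^2$. For deterministic verifiers, replacing the second success by a failure saves a factor $1/\varepsilon$ in the number of prompts, up to logarithms.

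## 1 Introduction

Success conditioning trains a model to imitate its own successful rollouts (Zelikman et al., 2022; Russo, 2026). Contrastive methods also train on rollouts that failed or were dispreferred (Rafailov et al., 2023; Shao et al., 2024). Sarangi and Sinha (2026) compare the two at the level of exact tabular minimizers. They prove that in contextual bandits a suitably tuned hinge loss on success–failure pairs beats success conditioning. They leave open finite samples, shared parameters, the cost of optimization, and deterministic verifiers, for which exact success conditioning is already perfect.

These restrictions hide the main difficulty. With unlimited data at every prompt, the successes and the base policy already identify the best response. In practice each prompt is seen only a few times, and information must be pooled through shared parameters. A success–failure pair then has two possible advantages over a lone success: it contains a failure, and it contains a second rollout.

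We show that the number of verified rollouts per prompt, the *group size*, determines the value that can be guaranteed in polynomial time. Failures are not needed to reach that value. In the table, $\pi_0$ is the base policy, $\pi_0^+$ is exact success conditioning, $V^*$ is the best value among policies covered by $\pi_0$, and $\varepsilon,\eta>0$ are arbitrary constants.

| Group size | Attained efficiently from successes | Cannot be guaranteed efficiently, even with failures |
|---|---|---|
| $1$ | $V(\pi_0)$, trivially | $V(\pi_0)+\eta$ |
| $2$ | $V(\pi_0^+)-\varepsilon$ | $V(\pi_0^+)+\eta$ |
| $m$ | $V^*-O(1/m^2)$ | $V^*-o(1/m^2)$ |

The middle column is unconditional. The right column assumes the hardness of Learning with Errors (LWE).

### 1.1 Our Contributions

**(1) Two successes per prompt -** We give a polynomial-time algorithm that matches exact success conditioning, even when $\pi_0^+$ has no compact description (Theorem 3.1). It contrasts successes with *unverified* samples of the base policy. For deterministic verifiers it reaches value $1-\varepsilon$.

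**(2) A sharp law for the group size -** With $m$ successes the gap to the optimum is $O(1/m^2)$ (Theorem 3.2). No efficient learner with group size $m$ improves this order, whatever its loss, architecture or exploration rule (Theorem 3.3). For two complementary actions the leading constants match.

**(3) The tabular improvement cannot be guaranteed with shared parameters -** On some instances no efficient method based on pairs beats $\pi_0^+$ by any constant, although a linear rule does (Theorem 3.3).

**(4) Deterministic verifiers -** One success per prompt does not efficiently guarantee any improvement (Theorem 3.4). Two successes reach error $\varepsilon$ with $\tilde\Theta(\varepsilon^{-2})$ prompts, and a success–failure pair does so with $\tilde O(\varepsilon^{-1})$ (Proposition 3.5).

Theorems 3.1–3.3 are the main new results. Theorem 3.4 adapts known hardness constructions, and the upper bound in Proposition 3.5 is the classical perceptron argument.

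### 1.2 Related Work

**Learning from binary outcomes.** Russo (2026) identifies exact success conditioning as a trust-region step. Mousavi-Hosseini and Erdogdu (2026) obtain near-optimal rates from successes when every prompt has a *unique* correct response, so that a success is a noiseless label. Our difficulty arises when several responses can succeed. Mei et al. (2023) use order-preserving features to analyze exact policy gradients. Zhou et al. (2026) and He et al. (2026) study the effect of groups on the variance and dynamics of particular updates. Our lower bounds cover all efficient algorithms.

**Halfspaces with Massart noise.** With one rollout per prompt, our problem contains the learning of halfspaces under example-dependent noise (Diakonikolas et al., 2019). The closest algorithm is that of Diakonikolas et al. (2024) for bandits with linearly sorted rewards. It beats random play by a multiple of the smallest reward gap. We borrow from that work, and from Chandrasekaran et al. (2024), the idea of dividing an update by the current score gap.

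Near-optimal error from one label per example is hard for statistical queries (Diakonikolas and Kane, 2022; Nasser and Tiegel, 2022) and under LWE (Diakonikolas et al., 2022). From these works we take hidden periodic structure, mixtures of periods and polynomial features. We also use the Gaussian lifting of Gupte et al. (2022). With several labels per example, the reduction must simulate labels that are conditionally independent given a hidden bias. Our new construction does this.

Using unlabelled data in place of negatives goes back to Denis (1998). The duality between Chebyshev approximation and moment matching is standard; see Wu and Yang (2019).

## 2 Preliminaries

**Contextual bandits -** A state (prompt) $s$ has law $\mu$, and action (response) $a$ succeeds with probability $Q(s,a)$. The state and action sets are finite but arbitrarily large. Write $V_\pi(s)=\sum_a\pi(a\mid s)Q(s,a)$, $V(\pi)=\mathbb E_\mu V_\pi(s)$ and $V_0=V_{\pi_0}$. We assume $V_0(s)\ge v>0$. The conditioned policies and the law of the state of a successful rollout are
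$$
\pi_0^+(a\mid s)=\frac{\pi_0(a\mid s)Q(s,a)}{V_0(s)},\qquad
\pi_0^-(a\mid s)=\frac{\pi_0(a\mid s)(1-Q(s,a))}{1-V_0(s)},\qquad
\nu(s)=\frac{\mu(s)V_0(s)}{V(\pi_0)}.
$$
The verifier is *deterministic* if $Q\in\{0,1\}$. An instance is *complementary* if it has two actions, $\pi_0$ is uniform, and $Q(s,1)+Q(s,2)=1$.

**Shared parameters -** We are given features $\phi(s,a)\in\mathbb R^d$ of norm at most one.

**Definition 2.1 (Ordered instances).** Let $B\ge1$ and $\zeta\ge0$. An instance is *$(B,\zeta)$-ordered* if some $w^*$ with $\|w^*\|\le B$ satisfies, for all $s,a,a'$,
$$
\langle w^*,\phi(s,a)-\phi(s,a')\rangle\ \ge\
\begin{cases}0&\text{if }Q(s,a)>Q(s,a'),\\ 1&\text{if }Q(s,a)>Q(s,a')+\zeta.\end{cases}
$$

For example, let $Q(s,a)=\sigma_s(\langle\theta,\phi(s,a)\rangle)$, where each prompt has its own unknown nondecreasing 1-Lipschitz link $\sigma_s$. Then $w^*=\theta/\zeta$ works for every $\zeta>0$. For a deterministic verifier and a full-support base policy, being $(B,0)$-ordered has a simple meaning. Some policy proportional to $\pi_0e^{\langle w,\phi\rangle}$ with $\|w\|\le B$ makes the reweighted hinge term of Sarangi and Sinha vanish at margin one.

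**Definition 2.2 (Learners).** A learner with *group size $m$* draws independent states from $\mu$ or $\nu$ and makes at most $m$ adaptive queries at each. A query returns a draw from $\pi_0^+(\cdot\mid s)$, a draw from $\pi_0^-(\cdot\mid s)$, or a fresh outcome of a chosen action. A *success-only* learner uses only $\nu$ and $\pi_0^+$. Every learner may evaluate features and draw unverified samples from $\pi_0$. A learner is *efficient* if it and its output policy run in expected time polynomial in $d$ and $B$, with the other parameters fixed.

The pairs of Sarangi and Sinha have group size two. Their state is drawn from $\nu$, and their actions from $\pi_0^+$ and $\pi_0^-$.

**Output policies -** The *level* of $a$ under $w$ is $\lfloor\langle w,\phi(s,a)\rangle\rfloor$. The policy $\pi_{w,N}$ draws $N$ actions from $\pi_0$ and returns one of highest level, breaking ties uniformly. It does not call the verifier.

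**Assumption 2.3 (LWE).** Let $\sigma$ be uniform on $\{\pm1\}^\lambda$. A *planted* sample is $(u,\langle u,\sigma\rangle+e\bmod1)$, where $u$ is uniform on $[0,1)^\lambda$ and $e$ is centered Gaussian with standard deviation $O(1/\lambda)$. In a *null* sample the second coordinate is uniform and independent of $u$. Every algorithm using $2^{O(\lambda^{2/3})}$ time and samples distinguishes the two cases with advantage $o(1)$.

This follows from the subexponential hardness of standard LWE with polynomial modulus (Diakonikolas et al., 2022, Section 2).

## 3 Main results

We state the algorithmic guarantees first and the matching lower bounds afterwards. All proofs are in Appendix B.

### 3.1 Two successes match exact success conditioning

**Theorem 3.1.** *Consider a $(B,\zeta)$-ordered instance and an integer $N\ge1/v$. From two successes at each of $n$ states, a success-only learner finds a policy $\hat\pi=\pi_{w,N}$ with*
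$$
\mathbb EV(\hat\pi)\ \ge\ V(\pi_0^+)-24B\sqrt{\frac N{vn}}-\frac1{vN}-\frac{5\zeta}v .
$$
*If the verifier is deterministic and $\zeta=0$, the same learner satisfies*
$$
\mathbb EV(\hat\pi)\ \ge\ 1-48B\sqrt{\frac N{vn}}-2e^{-vN/2}.
$$
*In expectation it uses $O(N+B/v)$ unverified samples per state, with $O(d)$ operations per sample.*

The idea is as follows. Move $w$ along $(Q(a')-Q(a))(\phi(a')-\phi(a))$, averaged over pairs of actions with any nonnegative weights. This direction never has negative correlation with $w^*$. It is linear in $Q$, so one success estimates it. The second success lets the weights depend on $Q$ too. We use it to compare a level drawn from $\pi_0^+$ with the level chosen by the current policy. The updates then make progress as long as the current policy is worse than $\pi_0^+$.

### 3.2 $m$ successes come within $O(1/m^2)$ of the optimum

Let $T_m$ be the Chebyshev polynomial of degree $m$, and put
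$$
F_m=\max_{0\le b\le1}\frac{2b}{1+T_m(1+2b)},\qquad c_*=\max_{u>0}\frac{u^2}{\cosh^2u}=0.439\ldots
$$
The substitution $b=\sinh^2(u/m)$ turns the first ratio into $\sinh^2(u/m)/\cosh^2u$. Hence $m^2F_m\to c_*$.

**Theorem 3.2.** *Let $m\ge2$, $C\ge1$ and $0<\varepsilon\le1/2$.*

1. *On $(B,\zeta)$-ordered instances with $\zeta\le v/(3\cdot6^m+90C/\varepsilon)$, a success-only learner with group size $m$ runs in expected time $d\,(BC/(v\varepsilon))^{O(m)}$ and satisfies*
$$
\mathbb EV(\hat\pi)\ \ge\ \max_{\pi\le C\pi_0}V(\pi)-\frac{\ln^2(10C)}{v\,m^2}-\varepsilon .
$$
2. *On complementary $(B,0)$-ordered instances, a success-only learner with group size $m$ runs in time $2^{O(m)}dB^2/\varepsilon^2$ and satisfies $\mathbb EV(\hat\pi)\ge\max_\pi V(\pi)-F_m-\varepsilon$.*

Estimating a success probability from $m$ outcomes gives accuracy only $m^{-1/2}$. The algorithm instead forms unbiased estimates of a Chebyshev polynomial in the reward difference and averages them over prompts.

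### 3.3 Failures cannot close the remaining gap

**Theorem 3.3.** *Under Assumption 2.3, there are constants $c_m>0$ for $m\ge2$, with $c_m\to c_*$, such that the following holds. For every efficient learner with group size $m$, there is a complementary $(B,0)$-ordered instance on which*
$$
\mathbb EV(\hat\pi)\ \le\ \max_\pi V(\pi)-\frac{c_m}{m^2}.
$$
*For $m=2$ and every $\eta>0$, the instance can be chosen so that also*
$$
\mathbb EV(\hat\pi)\le V(\pi_0^+)+\eta\qquad\text{and}\qquad\max_\pi V(\pi)\ge V(\pi_0^+)+c_2/4 .
$$

On complementary instances the best efficient gap is therefore $(c_*+o(1))/m^2$, with or without failures. Equivalently, polynomial-time learning to accuracy $\varepsilon$ requires and is possible with group size $(0.662\ldots+o(1))/\sqrt\varepsilon$.

The obstruction is purely computational. On these instances $V(\pi)$ is the probability that $\pi$ predicts the action of a successful rollout. Empirical risk minimization over halfspaces thus finds an $\varepsilon$-optimal policy from $O(d/\varepsilon^2)$ single successes.

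### 3.4 One rollout cannot guarantee any improvement

**Theorem 3.4.** *Fix $K\ge2$ and $\eta>0$, and suppose Assumption 2.3 holds. For every efficient learner with group size one, there is a $(B,0)$-ordered instance with $K$ actions, uniform $\pi_0$ and $V_0\ge1/K$, on which*
$$
V(\pi_0^+)\ge1-\eta\qquad\text{and}\qquad\mathbb EV(\hat\pi)\le1/K+\eta .
$$
*If the learner is success-only, the verifier can be taken deterministic.*

By Theorem 3.1, a second success raises the efficiently attainable value on these instances from about $1/K$ to about one.

### 3.5 With a deterministic verifier, failures save a factor $1/\varepsilon$

**Proposition 3.5.** *Consider $(B,0)$-ordered instances with deterministic verifiers, and let $\varepsilon\le1/16$.*

1. *With one success–failure pair per state, stochastic gradient descent on the hinge loss reaches expected value $1-\varepsilon$ from $O(B^2\ln(1/\varepsilon)/(v^2\varepsilon))$ states. States that have no failures are skipped.*
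2. *Every success-only learner with group size $m$ needs $\Omega(2^{-m}B^2/\varepsilon^2)$ states for this guarantee, even when $v=1/2$ and computation is unlimited.*

Theorem 3.1 uses $O(B^2\ln(1/\varepsilon)/(v^2\varepsilon^2))$ states. Its dependence on $B$ and $\varepsilon$ is therefore optimal up to the logarithm.

## 4 Conclusion

For linearly ordered rewards, rollouts on the same prompt are a computational resource that polynomially many additional prompts cannot replace. Two of them secure the value of exact success conditioning, and $m$ of them secure the optimum up to $\Theta(1/m^2)$. Verified failures can reduce the number of prompts, but successes and unverified base samples already attain these limits.

## A Limitations

**Model.** The upper bounds assume fixed features with a margin and a lower bound on the pass rate. They cover complete responses in a contextual bandit. We prove no upper bound for stochastic multi-step environments.

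**Resources.** Group size counts verified rollouts given to the learner. Our algorithms also draw unverified samples, during both training and deployment. The running time in Theorem 3.2 is exponential in $m$.

**Lower bounds.** The computational bounds are worst-case and conditional on LWE. The leading constant is determined only for complementary instances.

## B Proofs of technical results

### B.1 Auxiliary lemmas

Fix $w$ with $\|w\|\le3B$ and a state $s$, and suppress both from the notation. There are at most $L=6B+2$ levels. Put $\rho(a)=Q(a)/V_0\in[0,1/v]$, the density of $\pi_0^+$ with respect to $\pi_0$.

Let $p_k$ be the base probability of level $k$, omitting levels with $p_k=0$. Let $\mathbb E_k$ denote expectation under $\pi_0$ conditioned on that level, and set $\rho_k=\mathbb E_k\rho$. Level $k$ has probability $p_k^+=p_k\rho_k$ under $\pi_0^+$. Let $q_k\le Np_k$ be its probability under $\pi_{w,N}$. Within a level, $\pi_{w,N}$ is proportional to $\pi_0$. Its value $V_w$ at the state therefore satisfies
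$$
V_w=V_0\sum_lq_l\rho_l .
$$
A fresh base draw strictly beats $N$ others with probability at most $1/(N+1)$, so
$$
\sum_{k>l}p_kq_l\le1/N. \tag{1}
$$

For independent base draws $a,a'$ conditioned on levels $k,l$, put $\Delta=\rho(a')-\rho(a)$ and
$$
C_{kl}=\mathbb E[\Delta\,(\phi(a')-\phi(a))]
=\bigl(\mathbb E_l[\rho\phi]-\rho_l\mathbb E_k\phi\bigr)+\bigl(\mathbb E_k[\rho\phi]-\rho_k\mathbb E_l\phi\bigr). \tag{2}
$$
Let $I_k$ be the value of $\mathbb E|\Delta|$ when $l=k$, and let $I=\sum_kp_kI_k$. Finally, let $\omega_{kl}=1/(l-k+1)$ for $k\le l$ and $\omega_{kl}=0$ otherwise.

**Lemma B.1 (Progress).** *For $k\le l$,*
$$
\omega_{kl}\langle C_{kl},3w^*-w\rangle\ \ge\ \rho_k-\rho_l+\mathbf 1\{k=l\}I_k-3\zeta/V_0 .
$$

*Proof.* Definition 2.1 gives $\Delta\langle w^*,\phi(a')-\phi(a)\rangle\ge|\Delta|-\zeta/V_0$. Also, $\langle w,\phi(a')-\phi(a)\rangle$ is within $2$ of $l-k+1$. Hence
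$$
\Delta\langle3w^*-w,\phi(a')-\phi(a)\rangle\ge-(l-k+1)\Delta+|\Delta|-3\zeta/V_0 .
$$
Multiply by $\omega_{kl}\le1$ and take expectations. ∎

All algorithms in Section B.2 use projected gradient steps (Zinkevich, 2003). Start at $w_1=0$. At step $t$, use a fresh state from $\nu$ to compute a vector $\hat g_t$ with mean $g(s,w_t)$ and second moment at most $G^2$. Add $3B\hat g_t/(G\sqrt n)$ to $w_t$ and project onto the ball of radius $3B$. After $n$ steps, output $w$ chosen uniformly from $w_1,\dots,w_n$.

**Lemma B.2.** *Put $\mathcal D(s,w)=\langle g(s,w),3w^*-w\rangle$. For the output $w$ and a fresh $s\sim\nu$, we have $\mathbb E\mathcal D\le3BG/\sqrt n$.*

*Proof.* Let $\eta=3B/(G\sqrt n)$. Projection does not increase the distance to $3w^*$, so
$$
\mathbb E\|w_{t+1}-3w^*\|^2\le\mathbb E\|w_t-3w^*\|^2-2\eta\,\mathbb E\mathcal D(s,w_t)+\eta^2G^2 .
$$
Sum over $t$ and use $\|3w^*\|\le3B$. ∎

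### B.2 Proofs of the upper bounds

**Proof of Theorem 3.1.** Let the two successes $a_1,a_2$ have levels $k_1,k_2$. Perform three independent experiments.

1. Sample from $\pi_0$ until an action $a'$ of level $k_1$ appears. Let $\tau$ be the number of draws.
2. Draw $\hat a\sim\pi_{w,N}$, and let $l$ be its level.
3. Apply the selection rule of $\pi_{w,N}$ to $a_2$ and $N-1$ fresh base draws. Set $U=N$ if $a_2$ wins, and $U=0$ otherwise.

The expected number of base draws is at most $2N+\sum_k\rho_k\le2N+L/v$. Define
$$
\hat g=U\omega_{k_1k_2}\bigl(\phi(a_2)-\phi(a')\bigr)
+\tau\mathbf 1\{k_1=k_2\}\,\omega_{k_1l}\bigl(\phi(a_1)-\phi(\hat a)\bigr)
+\frac1v\bigl(\phi(a_1)-\phi(a')\bigr).
$$

*Mean.* Given the successes, $\mathbb EU=q_{k_2}/p_{k_2}$ and $\mathbb E\tau=1/p_{k_1}$. The three terms therefore have means
$$
\sum_{k,l}p_k^+q_l\omega_{kl}\bigl(\mathbb E_l[\rho\phi]-\rho_l\mathbb E_k\phi\bigr),\qquad
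\sum_{k,l}p_k^+q_l\omega_{kl}\bigl(\mathbb E_k[\rho\phi]-\rho_k\mathbb E_l\phi\bigr),\qquad
\frac1{2v}\sum_kp_kC_{kk}.
$$
By (2), the first two add up to $\sum p_k^+q_l\omega_{kl}C_{kl}$. Lemma B.1 gives
$$
\mathcal D\ \ge\ \sum_{k\le l}p_k^+q_l(\rho_k-\rho_l)+\frac I{2v}-\frac{5\zeta}{vV_0}. \tag{3}
$$

*Second moment.* We have $\mathbb EU^2=N\sum_lq_l\rho_l\le N/v$. Since $\mathbb E[\tau^2\mid k_1]\le2/p_{k_1}^2$,
$$
\mathbb E\bigl[\tau^2\mathbf 1\{k_1=k_2\}\omega_{k_1l}^2\bigr]\le2\sum_lq_l\sum_k\rho_k^2\omega_{kl}^2\le\frac{\pi^2}{3v^2}.
$$
Thus $\mathbb E\|\hat g\|^2\le12(N/v+4.3/v^2)\le64N/v$, and we take $G=8\sqrt{N/v}$.

*Value.* The variance of $\rho$ within level $k$ is $\frac12\mathbb E\Delta^2\le I_k/(2v)$. Hence
$$
\frac{V_{\pi_0^+}(s)}{V_0}=\mathbb E_{\pi_0}\rho^2\le\sum_kp_k^+\rho_k+\frac I{2v}.
$$
Subtract $\sum_lq_l\rho_l$, apply (3), and use $V_0\rho_k\le1$ for the pairs with $k>l$. This gives
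$$
V_{\pi_0^+}(s)-V_w\le V_0\mathcal D+\frac{5\zeta}v+R,\qquad R=\sum_{k>l}p_k^+q_l(1-V_0\rho_l). \tag{4}
$$
By (1), $R\le1/(vN)$. Also $\mathbb E_\mu[V_0\mathcal D]=V(\pi_0)\,\mathbb E_\nu\mathcal D$. Averaging (4) and applying Lemma B.2 proves the first claim.

For a deterministic verifier, $V_{\pi_0^+}(s)=1$. Call $l$ *low* if $\sum_{k>l}p_k^+>1/2$. The levels above the highest low level have base mass at least $v/2$. So the low levels have total $q$-mass at most $e^{-vN/2}$. The other levels contribute at most $\frac12\sum_lq_l(1-V_0\rho_l)=\frac12(1-V_w)$ to $R$. Now (4) yields $1-V_w\le2V_0\mathcal D+2e^{-vN/2}$, and the second claim follows. ∎

**Proof of Theorem 3.2(1).** Set
$$
\Lambda=30C/\varepsilon,\qquad N=\lceil3C/(v\varepsilon)\rceil,\qquad J=\lceil3(C+N)L/(v\varepsilon)\rceil .
$$
The polynomial $r(x)=(T_m(1+2x)-1)/x$ has degree $m-1$ and is nonnegative on $[-1,1]$. All roots of $T_m(1+2x)$ are negative. The coefficients of $r$ are therefore nonnegative, with sum at most $T_m(3)\le6^m$.

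*The update.* Draw $a\sim\pi_0$ and $\hat a\sim\pi_{w,N}$, with levels $k$ and $l$. For each success $a_i$, let $\tau_i,\tau_i'$ be independent waiting times for base draws to hit levels $k$ and $l$. Each is simulated for at most $J$ draws. Put
$$
\alpha_i=\mathbf 1\{a_i\text{ has level }k,\ \tau_i'\le J\}\min(\tau_i,J),\qquad
\alpha_i'=\mathbf 1\{a_i\text{ has level }l,\ \tau_i\le J\}\min(\tau_i',J).
$$
Let $\theta_k=1-(1-p_k)^J$, so that $\mathbb E\min(\tau_i,J)=\theta_k/p_k$. Given $k,l$, the variables $v(\alpha_i-\alpha_i')$ are independent with mean
$$
x_{kl}=v\theta_k\theta_l(\rho_k-\rho_l)\in[-1,1].
$$
Replacing each $x^j$ in $r$ by $\prod_{i=2}^{j+1}v(\alpha_i-\alpha_i')$ gives an unbiased estimate $\hat r$ of $r(x_{kl})$. With $a'$ as in the previous proof, use
$$
\hat g=v\,\omega_{kl}\,\hat r\,\bigl[\alpha_1(\phi(a_1)-\phi(\hat a))+\alpha_1'(\phi(a_1)-\phi(a))\bigr]+\Lambda\bigl(\phi(a_1)-\phi(a')\bigr).
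$$
Its norm is at most $G=4(6J)^m+2\Lambda$. Take $n=\lceil9B^2G^2\rceil$. This gives the stated running time and $\mathbb E\mathcal D\le1$.

*Progress.* Given $k,l$, the square bracket is independent of $\hat r$, and by (2) it has mean $\theta_k\theta_lC_{kl}$. Hence
$$
g=\sum_{k,l}p_kq_l\,v\theta_k\theta_l\,r(x_{kl})\,\omega_{kl}C_{kl}+\frac\Lambda2\sum_kp_kC_{kk}.
$$
The weights are nonnegative and sum to at most $6^m+\Lambda$. Lemma B.1 and the bound on $\zeta$ give
$$
\mathcal D\ge\sum_{k\le l}p_kq_l\bigl(T_m(1+2x_{kl})-1\bigr)+\frac\Lambda2I-1 .
$$
Let $X=\mathbf 1\{k\le l\}\max(x_{kl},0)$. Since $T_m\ge-1$ on $[-1,1]$ and $T_m(1)=1$,
$$
\mathbf 1\{k\le l\}\bigl(T_m(1+2x_{kl})-1\bigr)\ge T_m(1+2X)-3 .
$$
Averaging over the output $w$, $s\sim\nu$, $k\sim p$ and $l\sim q$, we obtain
$$
\mathbb E\,T_m(1+2X)+\frac\Lambda2\,\mathbb EI\le5. \tag{5}
$$

*Comparison.* Fix $\pi\le C\pi_0$. Let $\mathbb E^\pi$ be the same average with $k$ the level of a draw from $\pi$. Both terms in (5) are nonnegative, so $\mathbb EI\le10/\Lambda$ and $\mathbb E^\pi T_m(1+2X)\le5C$.

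On $[0,1]$ the function $T_m(1+2x)=\cosh(2m\operatorname{arsinh}\sqrt x)$ is convex and at least $\frac12e^{m\sqrt x}$. Jensen's inequality therefore gives $\mathbb E^\pi X\le\ln^2(10C)/m^2$.

Replacing $\rho$ by its level means changes its expectation under $\pi$ by at most $CI$. Moreover,
$$
v(\rho_k-\rho_l)\le X+\mathbf 1\{k>l\}+(1-\theta_k)+(1-\theta_l).
$$
Using (1) and $\sum_kp_k(1-p_k)^J\le L/J$, we conclude that
$$
\frac{V(\pi)-\mathbb EV(\hat\pi)}{V(\pi_0)}
=\mathbb E\,\frac{V_\pi(s)-V_w}{V_0}
\le\frac{10C}\Lambda+\frac1v\left(\frac{\ln^2(10C)}{m^2}+\frac CN+\frac{(C+N)L}J\right).
$$
The claim follows from the choice of $\Lambda,N,J$ and from $V(\pi_0)\le1$. ∎

**Proof of Theorem 3.2(2).** Let $\beta=Q(1)-Q(2)$ and $x=\phi(1)-\phi(2)$. Code the two actions as $+1$ and $-1$. The successes are then independent signs with mean $\beta$. The policy plays $\varsigma=\operatorname{sign}\langle w,x\rangle$, with $\operatorname{sign}0=1$. Its gap at the state is $\max(-\varsigma\beta,0)$.

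Let $P(y)=\frac12F_m(1-T_m(1-2y))$. We have $P(0)=0$, and on $[-1,1]$ we have $yP(y)\ge0$. The definition of $F_m$ gives
$$
\max(-y,0)\le F_m-P(y)\qquad(-1\le y\le1).
$$
Products of the $m$ signs give an unbiased estimate $\hat P$ of $P(\varsigma\beta)$ with $|\hat P|\le6^m$. Use $\hat g=\hat P\varsigma x/(1+|\langle w,x\rangle|)$. By Definition 2.1,
$$
\mathcal D\ge\frac{3|P(\varsigma\beta)|-P(\varsigma\beta)|\langle w,x\rangle|}{1+|\langle w,x\rangle|}\ge-P(\varsigma\beta).
$$
Here $\mu=\nu$, so Lemma B.2 bounds the expected gap by $F_m+6^{m+1}B/\sqrt n$. ∎

### B.3 From LWE to bandit instances

In this section and the next, $o(1)$ refers to $\lambda\to\infty$ with all other parameters fixed. Put $\gamma=4\sqrt{\ln\lambda}$ and $T=\gamma\sqrt\lambda\ln\lambda$. We condition the LWE noise on $|e|\le\lambda^{-1/2}$, which costs $e^{-\Omega(\lambda)}$ in total variation per sample. Real numbers are computed precisely enough to change the whole simulation by $o(1)$, which the time budget permits.

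**Lemma B.3 (Arbitrary frequencies).** *There is an efficient procedure that takes a frequency $r\ge1/4$ and LWE samples, and outputs $(z,y)$ with $z\in\lambda^{-4}\mathbb Z^\lambda\cap[-\lambda,\lambda]^\lambda$. The law of $z$ is fixed and invariant under coordinate sign changes. In the null case, $y$ is uniform and independent of $z$. In the planted case,*
$$
y=r\tilde t+e\bmod1,\qquad\tilde t=t+\xi,\qquad t=\gamma\langle\sigma,z\rangle .
$$
*Here $z,\xi,e$ are independent, their laws do not depend on $r$ or $\sigma$, and $|\xi|\le\gamma\lambda^{-3}$. The law of $\tilde t$ is within total variation $o(1)$ of $N(0,\gamma^2\lambda)$.*

*Proof.* Let $\Theta$ be the density of $N(0,r^2\gamma^2)$ reduced modulo one. Since $r\gamma\ge\sqrt{\ln\lambda}$, its Fourier series gives $\Theta\le1+3\lambda^{-19}$. Accept a sample $(u,y)$ with probability $\frac12\prod_i\Theta(u_i)$. Then choose $X\in u+\mathbb Z^\lambda$ with probability proportional to the density of $N(0,r^2\gamma^2I)$. The vector $x=X/(r\gamma)$ is exactly standard Gaussian, and $\langle u,\sigma\rangle=r\gamma\langle x,\sigma\rangle\bmod1$.

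Round $x$ to the nearest grid point $z$, and reject if $\|z\|_\infty>\lambda$. Otherwise accept with probability equal to the minimum Gaussian density on the cell divided by the density at $x$. This stage accepts with probability $1-o(1)$. Afterwards $x-z$ is uniform on a cube and independent of $z$. Set $\xi=\gamma\langle\sigma,x-z\rangle$. No acceptance decision used $y$, so all claims follow. ∎

**Lemma B.4 (Transfer).** *Fix $K$ and $m$. Let $Q$ be a random probability vector on $\{1,\dots,K\}$ whose law is determined by $(t,\xi)$. Suppose that the following hold.*

1. *There are polynomials $P_1,\dots,P_K$ of degree at most $D=O(T)$, with coefficients at most $\lambda^{O(T)}$, such that $Q_i>Q_j$ implies $P_i(t)-P_j(t)\ge\lambda^{-O(T)}$.*
2. *A simulator that does not know $\sigma$ turns planted samples into tuples $(z,J_1,\dots,J_m)$, distributed as if the labels $J_i$ were independent draws from $Q$. It turns null samples into tuples whose labels are independent of $z$.*

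*Let $\mathbb P_0$ be the null law of the labels. Their planted law is within $o(1)$ of $\mathbb P_0$. For every efficient learner with group size $m$, there is a $(B,0)$-ordered instance with uniform $\pi_0$ and $V_0\equiv1/K$ on which, up to $o(1)$,*
$$
\mathbb EV(\hat\pi)\le\max_j\mathbb P_0(J_1=j),\qquad V(\pi_0^+)=\mathbb E\sum_jQ_j^2,\qquad\max_\pi V(\pi)=\mathbb E\max_jQ_j .
$$

*Proof.* The labels take boundedly many values, so the first claim follows from Assumption 2.3.

A state is a pair $(z,i)$, where $i$ is a uniform identifier in $\{0,1\}^\lambda$. For every state, independently draw its reward vector from the law of $Q$ given $z$, and fix this table. Use the features
$$
\phi((z,i),j)=\lambda^{-2D}\,e_j\otimes(1,z)^{\otimes D}.
$$
By (1) the instance is $(B,0)$-ordered with $d,B\le\lambda^{O(T)}$. Since $V_0\equiv1/K$, we have $\mu=\nu$. An efficient learner takes expected time $\lambda^{O(T)}=2^{o(\lambda^{2/3})}$. We stop it after $2^{\lambda^{2/3}}$ steps, which changes its behavior with probability $o(1)$.

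One label $J$ answers any query. For a draw from $\pi_0^+$, return $J$. For a draw from $\pi_0^-$, return a uniform action other than $J$. For an outcome of action $j$, return $\mathbf 1\{J=j\}$.

Run the learner on simulated tuples with random identifiers. Then apply its policy to one more tuple and test whether the chosen action equals $J_1$. With probability $1-o(1)$ no identifier repeats. In the planted case, the test therefore passes with probability $\mathbb EV(\hat\pi)+o(1)$, averaged over $\sigma$ and the table. In the null case the action is independent of $J_1$, so the test passes with probability at most $\max_j\mathbb P_0(J_1=j)$. Assumption 2.3 gives the first bound on average over $\sigma$ and the table.

The other two values are averages of independent bounded table entries, with weights at most $2^{-\lambda}$. They concentrate at the stated means, which do not depend on $\sigma$. Some $\sigma$ and table therefore satisfy all three claims. ∎

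### B.4 Proofs of the computational lower bounds

**Proof of Theorem 3.3.** We construct $\beta\in[-1,1]$ and set $Q=(\frac{1+\beta}2,\frac{1-\beta}2)$. Let $\Pi_\beta$ be the law of $m$ independent labels from $Q$. It is a polynomial of degree $m$ in $\beta$. A mixture of these laws therefore depends only on the first $m$ moments of $\beta$.

*Step 1: moment matching.* Let $u=1.199\ldots$ attain $c_*$. Put
$$
b=\sinh^2(u/m)<1,\qquad\alpha=\frac1{\cosh^2u}=\frac2{1+T_m(1+2b)},\qquad\theta=\frac\alpha{1-\alpha}.
$$
Then $\alpha b\ge c_*/m^2$. Take the nodes $x_i=(1-\cos(i\pi/m))/2$ for $0\le i\le m$, and the Lagrange weights
$$
L_i=\prod_{j\ne i}\frac{b+x_j}{x_j-x_i}.
$$
Every polynomial $P$ of degree at most $m$ satisfies $\sum_iL_iP(x_i)=P(-b)$. The sign of $L_i$ is $(-1)^i$, and $L_0\ge1$.

Taking $P=1$ and $P(x)=T_m(1-2x)$ shows that the even weights sum to $1/\alpha$ and the odd weights sum to $-1/\theta$. Hence the measures
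$$
A_{\rm e}=\theta\sum_{i>0\text{ even}}L_i\delta_{x_i},\qquad A_{\rm o}=\theta\sum_{i\text{ odd}}|L_i|\delta_{x_i}
$$
are supported in $(0,1]$ and have mass at most one. They satisfy
$$
\int\beta^j\,d(A_{\rm e}-A_{\rm o})=\theta(-b)^j\qquad(1\le j\le m). \tag{6}
$$

*Step 2: removing low frequencies.* Fix $\eta\in(0,1)$. Let $\mathcal I_-=(-\alpha/2,\alpha/2)+\mathbb Z$, and let $\mathcal I_+$ be the interior of its complement. Choose smooth 1-periodic functions $\chi_\pm$ with values in $[0,1]$, closed supports inside $\mathcal I_\pm$, and means
$$
\bar\chi_-=(1-\eta)^2\alpha,\qquad\bar\chi_+=(1-\eta)(1-\alpha).
$$
Let $\psi$ be smooth and even, with values in $[0,1]$, equal to one on $[-1,1]$ and supported in $[-2,2]$. Using the convention $\hat f(r)=\int f(t)e^{-2\pi irt}dt$, define
$$
g(t)=\chi_-(t)\psi(t/T),\qquad\hat\ell(r)=\hat g(r)\psi(4r),\qquad h=\frac{\ell\chi_+}{\theta\bar\chi_+},\qquad G=g-\theta h .
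$$
In terms of the Fourier coefficients of $\chi_\pm$,
$$
\hat g(r)=\sum_{j\in\mathbb Z}\hat\chi_-(j)\,T\hat\psi(T(r-j)),\qquad
\hat G(r)=\hat g(r)-\sum_{j\in\mathbb Z}\frac{\hat\chi_+(j)}{\bar\chi_+}\hat\ell(r-j).
$$
For $|r|\le1/4$, only $j=0$ contributes to the last sum, so $\hat G(r)=0$. These formulas also give $\|\hat G\|_1\le W$, where $W$ depends on $\eta$ but not on $m$ or $\lambda$. Finally,
$$
\sup_t|\ell(t)-\bar\chi_-\psi(t/T)|\le\sum_j|\hat\chi_-(j)|\int_{|r|\ge T/4}|\hat\psi(r)|\,dr=o(1).
$$
Since $\bar\chi_-/(\theta\bar\chi_+)=1-\eta$, for large $\lambda$ we have $-\iota\le h\le1$, where $0\le\iota\le\eta$ and $\iota=o(1)$.

*Step 3: the rewards.* Choose a closed periodic arc $\mathcal I\subset\mathcal I_+$ whose interior contains the support of $\chi_+$. Put $H(t)=\mathbb P(t+e\in\mathcal I)$. For large $\lambda$, we have $H=1$ wherever $h\ne0$, and the support of $H$ stays a fixed distance from $\mathcal I_-$. Set
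$$
\kappa=\frac1{1+\eta+2W((1+b)^m-1)}.
$$
Given $\tilde t$, draw $\beta$ from
$$
\kappa\bigl[g\,\delta_{-b}+(H-h)A_{\rm e}+(\iota H+h)A_{\rm o}\bigr], \tag{7}
$$
with all functions evaluated at $\tilde t$ and the remaining mass placed at zero. The coefficients are nonnegative. Since $g$ and $H$ have disjoint supports, the displayed mass is at most $\kappa(1+\iota)\le1$.

The polynomial
$$
P(t)=\prod_{j\in\mathbb Z,\ |j|\le2T+1}\bigl((t-j)^2-\alpha^2/4\bigr)
$$
has the sign of $\beta$ whenever $\beta\ne0$. Indeed, $t=\tilde t+o(1)$. If $\beta>0$, every factor is positive. If $\beta=-b$, exactly one factor is negative. In both cases all factors are bounded away from zero. So $P_1=P$ and $P_2=0$ satisfy condition (1) of Lemma B.4.

*Step 4: simulation.* By (6), the moments of orders $1,\dots,m$ of (7) equal those of the signed measure
$$
\kappa H(A_{\rm e}+\iota A_{\rm o})+\kappa G\,\delta_{-b}. \tag{8}
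$$
We simulate its two terms separately.

With probability $\kappa(1+\eta)$, call Lemma B.3 with $r=1$. If $y\in\mathcal I$, draw $\beta'$ from $(A_{\rm e}+\iota A_{\rm o})/(1+\eta)$, with the remaining mass at zero. Otherwise put $\beta'=0$. Output labels from $\Pi_{\beta'}$. This produces the first term of (8).

With the remaining probability, draw $r\ge1/4$ with density $2|\hat G(r)|/\|\hat G\|_1$ and call Lemma B.3. Output labels from
$$
\Pi_0+c\,\cos\bigl(2\pi y+\arg\hat G(r)\bigr)(\Pi_{-b}-\Pi_0),\qquad
c=\frac{\kappa\|\hat G\|_1}{(1-\kappa(1+\eta))\,\mathbb E\cos2\pi e}.
$$
Pointwise, $|\Pi_{-b}-\Pi_0|\le((1+b)^m-1)\Pi_0$. The choice of $\kappa$ and the bound $\mathbb E\cos2\pi e\ge1/2$ give $c\,((1+b)^m-1)\le1$. So this is a probability law. By Fourier inversion and the symmetry of $e$, the cosine has conditional mean
$$
G(\tilde t)\,\mathbb E\cos(2\pi e)/\|\hat G\|_1 .
$$
This produces the second term of (8). The planted labels thus have exactly the required law.

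In the null case the labels are independent of $z$, and the second branch produces $\Pi_0$. Condition (2) of Lemma B.4 holds.

*Step 5: the gap.* Set $\beta'=0$ on the second branch, and let $\mu_1,\mu_2\ge0$ be the first two null moments of $\beta'$. Lemma B.4 gives $\mathbb E\beta=\mu_1+o(1)$ and $\mathbb E\beta^2=\mu_2+o(1)$. It also gives an instance on which, up to $o(1)$,
$$
\mathbb EV(\hat\pi)\le\frac{1+\mu_1}2,\qquad V(\pi_0^+)=\frac{1+\mu_2}2,\qquad
\max_\pi V(\pi)=\frac{1+\mathbb E|\beta|}2=\frac{1+\mu_1}2+\kappa b\,\mathbb Eg(\tilde t).
$$
The variable $\tilde t$ is asymptotically uniform modulo one, and $|\tilde t|\le T$ with probability $1-o(1)$. Hence $\mathbb Eg(\tilde t)=\bar\chi_-+o(1)$. The gap is at least
$$
\kappa(1-\eta)^2c_*/m^2-o(1).
$$
Take $c_m=(1-1/m)\,c_*\sup_\eta\kappa(1-\eta)^2$. For each fixed $\eta$, we have $\kappa\to1/(1+\eta)$ as $m\to\infty$, because $b=O(m^{-2})$. Therefore $c_m\to c_*$.

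For $m=2$ the nodes are $0,\frac12,1$, so $A_{\rm e}$ is supported at $1$. Since $\iota=o(1)$, we get $\mu_1=\mu_2+o(1)$. Both additional claims follow by taking $\lambda$ large. ∎

**Proof of Theorem 3.4.** It suffices to prove the bounds with $O(\eta)$ in place of $\eta$, for small $\eta$. Apply Fejér smoothing to the indicators of $K$ equal arcs of $\mathbb R/\mathbb Z$. This gives nonnegative trigonometric polynomials $\chi_1,\dots,\chi_K$ of a fixed degree $M$, with
$$
\sum_j\chi_j=1,\qquad\int\chi_j=1/K,\qquad\int\max_j\chi_j\ge1-\eta .
$$
Let $r$ be uniform on $[1,1+1/T]$, and put $f_j(t)=\mathbb E\chi_j(r(t+\xi)+e)$. With $A=2M+1$, expansion in Fourier modes gives
$$
|f_j^{(D)}|\le A(4\pi M)^D\ \text{ for all }D,\qquad|f_j(t)-1/K|\le\frac{AT}{|t|-1}\ \text{ for }|t|>1. \tag{9}
$$
With probability $1-o(1)$ we have $|t|=o(T)$, and then $f_j(t)=\chi_j(t)+o(1)$. Hence $\mathbb E\max_jf_j(t)\ge1-\eta-o(1)$.

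For $\delta\in[\eta/K^2,2\eta/K^2]$, define
$$
Q_j=\frac{f_j(t)+\delta(K-j)}Z,\qquad Z=1+\frac{\delta K(K-1)}2\le1+\eta .
$$
The variable $t$ takes $O(\lambda^6)$ values. Outside a set of $\delta$ of measure $O(1/\lambda)$, we therefore have $Z|Q_i-Q_j|\ge2\lambda^{-7}$ for all these values and all $i\ne j$. Numerical evaluation finds in polynomial time a $\delta$ for which all these gaps are at least $\lambda^{-7}$. Fix it.

*Ordering.* Put $T'=1+4AT/\delta$. By (9), $Z(Q_i-Q_j)\ge\delta/2$ whenever $i<j$ and $|t|\ge T'$. Let $D$ be the least even integer above $8e\pi MT'$. Let $H_j$ be the Taylor polynomial of $f_j$ at zero of degree $D-1$. Then
$$
|H_j-f_j|\le R(t):=A(4\pi Mt)^D/D!,
$$
and $R\le A2^{-D}$ on $[-T',T']$. Set $P_j=H_j+(K-j)(\delta+2R)$.

For $|t|\le T'$, the difference $P_i-P_j$ is within $2KA2^{-D}$ of $Z(Q_i-Q_j)$. For all $t$ and $i<j$, it is at least $Z(Q_i-Q_j)$. Together these facts verify condition (1) of Lemma B.4.

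*Simulation.* Draw $r$, call Lemma B.3, and output label $j$ with probability $(\chi_j(y)+\delta(K-j))/Z$. In the planted case the label has law $Q$ given $z$. In the null case it is independent of $z$, and each label has probability at most $1/K+\eta$. Also
$$
\mathbb E\sum_jQ_j^2\ge\Bigl(\mathbb E\max_jQ_j\Bigr)^2\ge1-O(\eta).
$$
Lemma B.4 proves the first claim.

*Deterministic verifier.* Reweight the law of $z$ by $\max_jQ_j(z)$. Given $z$, draw $U$ uniformly from $(0,\max_jQ_j(z)]$, and put $Q_j'=\mathbf 1\{Q_j(z)\ge U\}$. Store $U$ in a table indexed by states, as in Lemma B.4. The same polynomials order $Q'$, and at least one action always succeeds.

The probability of drawing $z$ and having action $j$ succeed is the original probability divided by $\mathbb E\max_jQ_j$. A successful rollout therefore has the same law as before. It can be generated by rejection with acceptance probability at least $1/K$, so identifiers still repeat with probability $o(1)$. A success-only learner thus sees the same data up to $o(1)$. Its expected value is multiplied by $1/\mathbb E\max_jQ_j=1+O(\eta)$, while $V(\pi_0^+)=1$. ∎

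### B.5 Sample complexity for deterministic verifiers

**Proof of Proposition 3.5.** *(1)* Start at $w=0$. For a pair $(a^+,a^-)$ at $s\sim\nu$, put $x=\phi(a^+)-\phi(a^-)$, and add $x$ to $w$ if $\langle w,x\rangle<1$. Each update increases $\langle w,w^*\rangle$ by at least $1$ and $\|w\|^2$ by at most $6$. There are therefore at most $6B^2$ updates.

For a uniformly chosen iterate, a fresh pair has $\langle w,x\rangle<1$ with probability at most $6B^2/n$ under $\nu$. Since $\mu\le\nu/v$, the probability under $\mu$ is at most $6B^2/(vn)$.

If $\pi_{w,N}$ fails, then either all $N$ draws fail, or some failed draw has level at least that of the first successful draw. The second event forces $\langle w,x\rangle<1$ for that pair. The failure probability is thus at most
$$
e^{-vN}+\frac{6NB^2}{vn}.
$$
Take $N=\lceil\ln(2/\varepsilon)/v\rceil$.

*(2)* Let $d=\lfloor4B^2\rfloor$ and let $\sigma$ be uniform on $\{\pm1\}^d$. A state consists of a uniform index $i\le d$ and an identifier. The actions $\pm1$ have features $\pm e_i$, and $\pi_0$ is uniform. Independently for each state, with probability $8\varepsilon$ only action $\sigma_i$ succeeds. Otherwise both succeed. The instance is ordered by $w^*=\sigma/2$. Take enough identifiers that repetitions have probability less than $\varepsilon$.

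Under $\nu$, a state has only one successful action with probability $\varepsilon'=4\varepsilon/(1-4\varepsilon)\le8\varepsilon\le1/2$. Given $i$, the group has law
$$
(1-\varepsilon')\,\mathrm{Unif}(\{\pm1\}^m)+\varepsilon'\,\delta_{(\sigma_i,\dots,\sigma_i)}.
$$
The laws for the two values of $\sigma_i$ have $\chi^2$-divergence at most $2^{m+8}\varepsilon^2$. Flipping $\sigma_i$ therefore changes the law of $n$ groups by KL divergence at most $n2^{m+8}\varepsilon^2/d$.

If $n\le2^{-m-11}d/\varepsilon^2$, Pinsker's inequality bounds the total variation by $1/4$. On a fresh state, the learner then plays $-\sigma_i$ with average probability at least $3/8$. Allowing for repeated identifiers, it fails with probability at least $3\varepsilon-\varepsilon>\varepsilon$ on some instance. ∎
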